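\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip,geometry}
\usepackage[T1]{fontenc}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Common Agency with Risk-Neutral Principals:\\
an Elementary Solution of the Mastrolia--Ren System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mastrolia and Ren associate a system of coupled Hamilton--Jacobi--Bellman (HJB)
equations with several risk-neutral Principals who hire a common Agent. Their
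existence theorem gives a classical solution when the aggregated first order
condition is invertible, the total terminal payoff is H\"older continuous, and the
aggregated Hamiltonian is locally H\"older continuous with quadratic growth,
understood uniformly in time and space. We give an elementary proof of this theorem.
The value functions are written in closed form from the solution of one scalar
equation. That equation is solved with the heat kernel, Schauder's fixed point
theorem and one application of the maximum principle, in place of the general theory
of quasilinear equations. A convexity inequality shows that the suprema in the system
are attained, a point where the original proof checks only a first order condition.

\medskip
\noindent{\bf Key words:} Moral hazard, common agency, system of HJB equations,
maximum principle.

\noindent{\bf AMS subject classifications:} 91A15, 93E20, 35K58, 35B50.

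\noindent{\bf JEL subject classifications:} C73, D82, D86.
\end{abstract}

\section{Introduction}

Think of several towns along a river which pay one contractor to maintain its banks.
Each town (a Principal, \textit{she}) sees the water levels but not the work of the
contractor (the Agent, \textit{he}), and chooses her own bonus scheme. The contractor
cares only about the total that he receives. Thus the towns interact only through
the sum of their offers, and one may hope to describe their equilibrium by a single
equation.

Such situations were studied in a static setting by Bernheim and Whinston \cite{BW}.
Martimort and Stole \cite{MS} later characterised equilibrium aggregates by a single
maximisation problem, and Zuo \cite{Zuo} has a result of this kind for linear
contracts and homogeneous costs. In continuous time, the problem with one Principal
goes back to Holmstr\"om and Milgrom \cite{HM}. Sannikov \cite{San} and Cvitani\'c,
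Possama\"i and Touzi \cite{CPT} reduced it to stochastic control. Mastrolia and Ren
\cite{MR} carried this reduction over to common agency and obtained one HJB equation
for each Principal. Their main existence result, \cite[Theorem 4.10]{MR}, solves this
system for risk-neutral Principals without discounting, under invertibility, H\"older
and growth conditions recalled in Section \ref{sec:model}. The later works
\cite{HRY,BHM} concern other models, in which the Agent serves one Principal at a
time, and we know of no other proof of this theorem.

The proof in \cite{MR} adds up the equations and takes a solution $V$ of the sum from
the theory of quasilinear parabolic equations \cite[Theorem 12.16]{Lie}. It then
solves $N$ inhomogeneous linear equations, compares their Feynman--Kac representations
with that of $V$, and checks a first order condition for each Principal.

In this paper we keep the aggregated equation and the equilibrium controls of
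\cite{MR}, and we simplify the argument in two ways.
\begin{itemize}
\item The $i$th value function is $V/N$ plus an explicit Gaussian average. No
inhomogeneous equation has to be solved for the individual Principals, and no
representation of $V$ is needed.
\item The function $V$ is built directly. We compare its increments with the logarithm
of a solution of the one-dimensional heat equation. This bounds $\nabla V$ in one
step, without a preliminary supremum or H\"older estimate and without Schauder
estimates. A single truncation then suffices, with no passage to the limit.
\end{itemize}
We also prove that each control attains its supremum. This needs an argument, since
the functions being maximised are not assumed concave. Our text has more lines than
the proof in \cite{MR} because it proves this fact and the existence of $V$. Once
these are known, what remains is the short paragraph of Section \ref{sec:proof}.

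The tools are classical. Bounding a gradient by doubling the space variable is due to
Kruzhkov \cite{Kru} and Ishii and Lions \cite{IL}. The comparison with a
one-dimensional solution follows Andrews and Clutterbuck \cite{AC}, and the
penalisation at infinity follows Porretta and Priola \cite{PP}, who prove global
gradient bounds in much greater generality. The logarithm is the Hopf--Cole transform.
The idea of testing all the Principals by one maximisation is that of \cite{BW,MS}.

Section \ref{sec:model} states the theorem. Section \ref{sec:agg} solves the
aggregated equation and Section \ref{sec:sys} solves the system. Section \ref{sec:lq}
treats the linear-quadratic example.

\paragraph{Notations.} We fix $T>0$ and an integer $N\ge1$, and set
$Q:=[0,T)\times\R^N$ and $\overline Q:=[0,T]\times\R^N$. The Euclidean norm is
$|\cdot|$. For functions on $Q$, $\nabla$ and $\nabla^2$ act on the space variable.
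Given a covariance matrix $a_t$, we put
\[
\Dc:=\partial_t+\tfrac12\Tr(a_t\nabla^2).
\]
For $t<s$, $n_{t,s}$ is the centred Gaussian density with covariance
$\int_t^sa_r\,dr$, and $P_{t,s}f:=n_{t,s}*f$.

\section{The model with risk-neutral Principals}\label{sec:model}

The Agent has risk aversion $R_A>0$ and chooses an effort $\nu\in A\subset\R^N$ at cost
$c(t,x,\nu)$. The output has drift $b(t,x,\nu)\in\R^N$ and volatility $\Sigma_t$, and
$a_t:=\Sigma_t\Sigma_t^\top$. Principal $i$ receives $\ell_i(X_T)$, where $X$ is the
output, and $L:=\sum_i\ell_i$.

\begin{assumption}\label{a:model}
The maps $b$ and $c$ are $C^1$ in $\nu$. For every $(t,x,z)$, the map
$\nu\mapsto z\cdot b(t,x,\nu)-c(t,x,\nu)$ has a unique maximiser $\nu^\star(t,x,z)$ on
$A$. There is $\lambda>0$ with $a_t\ge\lambda I$ for all $t$. Each $\ell_i$ is a Borel
function of linear growth.
\end{assumption}

Omitting $(t,x)$ from the notation, we write
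\[
B(z):=b(\nu^\star(z)),\qquad h(z):=z\cdot B(z)-c(\nu^\star(z)),\qquad
G(z):=\tfrac{R_A}2\,z\cdot az-h(z).
\]
The system of \cite[Section 4.3]{MR} is, for $1\le i\le N$,
\begin{equation}\label{system}
\Dc u^i+\sup_{\beta\in\R^N}\Big\{(\nabla u^i-\beta)\cdot
B\Big(\beta+\sum_{j\ne i}\beta^j\Big)
-\frac1N\,G\Big(\beta+\sum_{j\ne i}\beta^j\Big)\Big\}=0,\qquad u^i(T,\cdot)=\ell_i.
\end{equation}

\begin{definition}
A classical solution of \eqref{system} consists of functions $u^i\in C^{1,2}(Q)$ and
$\beta^i:Q\to\R^N$ such that, everywhere in $Q$, the $i$th equation holds and its
supremum is attained at $\beta=\beta^i$. Moreover, $u^i$ must tend to $\ell_i(x)$ at
$(T,x)$ whenever $\ell_i$ is continuous at $x$.
\end{definition}

\begin{assumption}\label{a:semi}
{\rm(i)} For every $(t,x)$, the map $\nu^\star$ is $C^1$ in $z$, the Jacobian matrix
$M_z$ of $B$ is invertible at every $z$, and the map
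\[
z\longmapsto z+\Phi(z),\qquad \Phi(z):=M_z^{-1}\big(\nabla_zG(z)+NB(z)\big),
\]
is a bijection of $\R^N$. We denote its inverse by $\varphi=\varphi(t,x,\cdot)$ and set
\[
\Hc(t,x,p):=(p-\varphi(p))\cdot B(\varphi(p))-G(\varphi(p)).
\]
{\rm(ii)} The matrix $a$ is H\"older continuous on $[0,T]$, and $\Hc$ is H\"older
continuous on bounded subsets of $\overline Q\times\R^N$. There are $C_0\ge1$ and
$\gamma\in(0,1)$ such that, for all $t,x,y,p$,
\[
|\Hc(t,x,p)|\le C_0(1+|p|^2),\qquad |L(x)-L(y)|\le\omega(|x-y|),
\quad\text{where }\omega(r):=C_0(r^\gamma+r).
\]
\end{assumption}

\begin{remark}
Assumption \ref{a:model} is the part of the standing hypotheses of \cite{MR} that we
use. Assumption \ref{a:semi} is their Assumption 4.8, except that $L$ may now be
unbounded, for instance linear. Their condition $\Hc=O(|p|^2)$ is understood in the
usual way, with a bound uniform in $(t,x)$. This is how it is used in \cite{MR}, where
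it serves to place $V$ in a global H\"older space on the whole strip.
\end{remark}

\begin{theorem}[{\cite[Theorem 4.10]{MR}}]\label{thm}
Under Assumptions \ref{a:model} and \ref{a:semi}, the system \eqref{system} has a
classical solution. More precisely, the aggregated equation
\begin{equation}\label{agg}
\Dc V+\Hc(\cdot,\nabla V)=0\ \text{ in }Q,\qquad V(T,\cdot)=L,
\end{equation}
has a solution $V\in C(\overline Q)\cap C^{1,2}(Q)$, and a classical solution of
\eqref{system} is given by
\begin{equation}\label{formula}
u^i(t,\cdot):=\frac{V(t,\cdot)}N+P_{t,T}\Big(\ell_i-\frac LN\Big),\qquad
\beta^i:=\nabla u^i-\frac{\nabla V-\varphi(\cdot,\nabla V)}N.
\end{equation}
\end{theorem}

\begin{remark}
Here is the reason for \eqref{formula}. At equilibrium all the suprema in
\eqref{system} turn out to have the same value. Hence $u^i-V/N$ solves the homogeneous
equation $\Dc u=0$, and is the Gaussian average of its terminal value.
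\end{remark}

\section{Solving the aggregated equation}\label{sec:agg}

This section uses only $a_t\ge\lambda I$ and Assumption \ref{a:semi}(ii).

\subsection{A gradient bound}

\begin{lemma}\label{lem:grad}
Let $V\in C(\overline Q)\cap C^{1,2}(Q)$ have linear growth in $x$, uniformly in $t$.
Suppose that $V(T,\cdot)=L$ and $|\Dc V|\le C_0(1+|\nabla V|^2)$ in $Q$. Then
\[
|\nabla V(t,x)|\le C_1(T-t)^{(\gamma-1)/2}\quad\text{in }Q,
\]
where $C_1$ depends only on $C_0,\gamma,\lambda$ and $T$.
\end{lemma}

\begin{proof}
\textit{The barrier.} Let $\kappa:=4C_0/\lambda$, and let $g$ be the odd function on
$\R$ equal to $e^{\kappa\omega}-1$ on $\R_+$. With $Z$ a standard normal variable, set
\[
q(\tau,r):=\E\,g\big(r+2\sqrt{\lambda\tau}\,Z\big),\qquad
\psi:=\frac1\kappa\log(1+q),\qquad \tau,r\ge0.
\]
Since $g$ is odd and increasing, $\psi\ge0$ and $\psi(\tau,0)=0$. Also
$\psi(0,\cdot)=\omega$. For $\tau>0$ we have $q_\tau=2\lambda q_{rr}$. Moreover, $g$ is
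locally absolutely continuous with
$g'=\kappa\,\omega'(|\cdot|)(1+|g|)\ge\kappa(1+g)$, and averaging gives
$q_r\ge\kappa(1+q)$. In terms of $\psi$, these two facts read
\begin{equation}\label{psi}
\psi_\tau-2\lambda\psi_{rr}=8C_0\psi_r^2,\qquad \psi_r\ge1.
\end{equation}
Finally, $\omega'(r)\le C_0(r^{\gamma-1}+1)$ and $\omega(r)\le C_0(1+2r)$. Therefore,
with $\sigma:=2\sqrt{\lambda\tau}$,
\[
\psi_r(\tau,0)=\E\big[\omega'(\sigma|Z|)\,e^{\kappa\omega(\sigma|Z|)}\big]
\le C_1\tau^{(\gamma-1)/2},\qquad 0<\tau\le T.
\]
It is thus enough to prove that $V(t,x)-V(t,y)\le\psi(T-t,|x-y|)$, and then to divide
by $|x-y|$ and let $y\to x$.

\textit{The comparison.} For $\varepsilon\in(0,1]$, put
$\chi:=\varepsilon e^{-\Lambda t}(1+|x|^2)$ with $\Lambda:=8C_0+\max_t\Tr a_t$. Then
$|\nabla\chi|^2\le4\chi$ and $\Dc\chi\le-8C_0\chi$. The functions $V^\pm:=V\pm\chi$
satisfy $|\nabla V|^2\le2|\nabla V^\pm|^2+8\chi$, whence
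\begin{equation}\label{pm}
\Dc V^-\ge-C_0\big(1+2|\nabla V^-|^2\big),\qquad
\Dc V^+\le C_0\big(1+2|\nabla V^+|^2\big).
\end{equation}
The continuous function
\[
\Theta(t,x,y):=V^-(t,x)-V^+(t,y)-\psi(T-t,|x-y|)
\]
tends to $-\infty$ as $|x|+|y|\to\infty$, and it is negative when $t=T$ or $x=y$. If it
is positive somewhere, it therefore has a maximum point $(t,x,y)$ with $t<T$ and
$x\ne y$. Write $e:=(x-y)/|x-y|$ and $S:=\nabla^2V^-(t,x)-\nabla^2V^+(t,y)$. At this
point,
\[
\nabla V^-(t,x)=\nabla V^+(t,y)=\psi_re,\qquad \partial_t\Theta\le0,\qquad
S\le0,\qquad e\cdot Se\le4\psi_{rr}.
\]
The last two inequalities come from second derivatives of $\Theta$ in the directions
$(\xi,\xi)$, $\xi\in\R^N$, and $(e,-e)$. As $a_t\ge\lambda ee^\top$ and $S\le0$, we get
$\Tr(a_tS)\le\lambda\,e\cdot Se\le4\lambda\psi_{rr}$. Now \eqref{psi} and \eqref{pm}
give
\[
-6C_0\psi_r^2\le-2C_0(1+2\psi_r^2)\le\Dc V^-(t,x)-\Dc V^+(t,y)
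\le-\psi_\tau+2\lambda\psi_{rr}=-8C_0\psi_r^2,
\]
which is impossible since $\psi_r\ge1$. So $\Theta\le0$, and we let $\varepsilon\to0$.
\end{proof}

\subsection{Existence}

With $C_1$ as in Lemma \ref{lem:grad}, set
\[
\rho(t):=C_0(T^{1-\gamma}+C_1^2)(T-t)^{\gamma-1},\qquad
\mathcal K:=\{f\in C(Q):|f|\le\rho\},
\]
and $Jf(t,\cdot):=\int_t^TP_{t,s}f(s,\cdot)\,ds$ for $f\in\mathcal K$. We use three
textbook properties of the heat kernel.
\begin{itemize}
\item[(H1)] If $\ell$ is Borel with linear growth, then $P_{\cdot,T}\ell\in C^{1,2}(Q)$
has linear growth, has a locally Lipschitz gradient, and solves $\Dc u=0$. It tends to
$\ell(x)$ at $(T,x)$ if $\ell$ is continuous at $x$.
\item[(H2)] The function $Jf$ is continuous and $|Jf|\le\int_t^T\rho$. Its gradient is
$\int_t^T\nabla n_{t,s}*f(s,\cdot)\,ds$. For each $T'<T$, this gradient is bounded and
H\"older continuous on $[0,T']\times\R^N$, uniformly in $f\in\mathcal K$.
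\item[(H3)] If $f\in\mathcal K$ is locally H\"older continuous, then
$Jf\in C^{1,2}(Q)$ and $\Dc Jf=-f$.
\end{itemize}
Property (H1) follows from the explicit kernel. For (H2), the bounds
$\|\nabla^kn_{t,s}\|_{L^1}\le C(s-t)^{-k/2}$, $k\le3$, and the equation
$\Dc n_{\cdot,s}=0$ give, for $t\le t'<s$,
\[
\|\nabla n_{t,s}(x-\cdot)-\nabla n_{t',s}(x'-\cdot)\|_{L^1}
\le C(s-t')^{-3/4}\big(|x-x'|^{1/2}+|t-t'|^{1/4}\big).
\]
One integrates this against $\rho(s)$ over $(t',T)$; the interval $(t,t')$ contributes
$O(|t-t'|^{1/2})$. Property (H3) is Duhamel's formula \cite[Chapter 1]{Fri}. The
singularity of $\rho$ is harmless there, since for $t<T'<T$ the part of $Jf$ coming
from $s>T'$ equals $P_{t,T'}[Jf(T',\cdot)]$.

\begin{proposition}\label{prop:V}
Equation \eqref{agg} has a solution $V\in C(\overline Q)\cap C^{1,2}(Q)$.
\end{proposition}

\begin{proof}
Let $\Hc_\rho:=\max(-\rho,\min(\Hc,\rho))$, and define $F:\mathcal K\to\mathcal K$ by
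\[
F(f):=\Hc_\rho(\cdot,\nabla V^f),\qquad V^f:=P_{\cdot,T}L+Jf.
\]
The set $\mathcal K$ is closed and convex in the Fr\'echet space $C(Q)$ of locally
uniform convergence. By (H1) and (H2), the functions $F(f)$ are H\"older continuous on
each compact subset of $Q$, uniformly in $f$. So $F(\mathcal K)$ is relatively compact,
by the Arzel\`a--Ascoli theorem. If $f_k\to f$ in $\mathcal K$, then $F(f_k)\to F(f)$
pointwise by dominated convergence, hence locally uniformly by equicontinuity.

By the Schauder--Tychonoff theorem, a continuous self-map of a nonempty closed convex
subset of a Fr\'echet space has a fixed point if its range is relatively compact. Let
$f=F(f)$ and $V:=V^f$. Then $f$ is locally H\"older continuous. By (H1)--(H3), $V$
belongs to $C(\overline Q)\cap C^{1,2}(Q)$, has linear growth, equals $L$ at time $T$,
and satisfies $\Dc V=-\Hc_\rho(\cdot,\nabla V)$. Since $|\Hc_\rho|\le|\Hc|$, Lemma
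\ref{lem:grad} applies and yields
\[
|\Hc(t,x,\nabla V)|\le C_0\big(1+C_1^2(T-t)^{\gamma-1}\big)\le\rho(t).
\]
The truncation is therefore inactive, and $V$ solves \eqref{agg}.
\end{proof}

\section{Solving the Principals' system}\label{sec:sys}

\subsection{Equilibrium at a given time and state}

\begin{lemma}\label{lem:static}
Let Assumptions \ref{a:model} and \ref{a:semi}{\rm(i)} hold. Fix $(t,x)$ and
$p^1,\dots,p^N\in\R^N$, and put
\[
p:=\sum_ip^i,\qquad z:=\varphi(p),\qquad \beta^i:=p^i-\frac{p-z}N.
\]
Then, for each $i$, the function
\[
\Pi_i(\beta):=(p^i-\beta)\cdot B\Big(\beta+\sum_{j\ne i}\beta^j\Big)
-\frac1N\,G\Big(\beta+\sum_{j\ne i}\beta^j\Big)
\]
attains its maximum over $\R^N$ at $\beta^i$, and this maximum equals $\Hc(t,x,p)/N$.
\end{lemma}

\begin{proof}
The effort $\nu^\star(w)$ is available to the Agent when he faces $v$, so
\begin{equation}\label{convex}
(v-w)\cdot B(w)\le h(v)-h(w),\qquad v,w\in\R^N.
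\end{equation}
As $h$ is $C^1$, this gives $\nabla h=B$; in particular $M_w=\nabla^2h(w)$ is symmetric.
Consider
\[
\Psi(w):=(p-w)\cdot B(w)-G(w)-(N-1)h(w).
\]
Using \eqref{convex} twice, we find
$\Psi(w)\le h(p)-\frac{R_A}2\,w\cdot aw-(N-1)\big(h(0)+w\cdot B(0)\big)$. The right side
tends to $-\infty$ as $|w|\to\infty$, so $\Psi$ has a global maximiser. Since
$\nabla\Psi(w)=M_w\big(p-w-\Phi(w)\big)$, the only critical point of $\Psi$ is $z$.
Hence $z$ maximises $\Psi$.

Now $\sum_j\beta^j=z$. For $w:=\beta+\sum_{j\ne i}\beta^j$, we thus have
$N(p^i-\beta)=(p-w)+(N-1)(z-w)$. By \eqref{convex},
\begin{align*}
N\,\Pi_i(\beta)&=(p-w)\cdot B(w)-G(w)+(N-1)(z-w)\cdot B(w)\\
&\le\Psi(w)+(N-1)h(z)\le\Psi(z)+(N-1)h(z)=\Hc(t,x,p).
\end{align*}
Both inequalities are equalities for $w=z$, that is, for $\beta=\beta^i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{sec:proof}

Take $V$ from Proposition \ref{prop:V} and define $u^i,\beta^i$ by \eqref{formula}. By
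(H1), $u^i\in C^{1,2}(Q)$ has terminal value $\ell_i$, and
$\Dc u^i=\Dc V/N=-\Hc(\cdot,\nabla V)/N$. The functions $\ell_i-L/N$ add up to zero, so
$\sum_iu^i=V$. Lemma \ref{lem:static}, applied with $p^i=\nabla u^i(t,x)$, shows that
the $i$th supremum in \eqref{system} is attained at $\beta^i$ and equals
$\Hc(\cdot,\nabla V)/N$. Thus \eqref{system} holds. \qed

\section{Application to the linear-quadratic model}\label{sec:lq}

Let $A=\R^N$, $b=K\nu$ with $K$ diagonal and invertible, and $c=|\nu|^2/2$. Let $a$ be
constant and positive definite. Then $B(z)=K^2z$ and
$\varphi(p)=(NK^2+R_Aa)^{-1}K^2p$, so $\Hc$ is a quadratic form in $p$. Theorem
\ref{thm} therefore applies to all Borel payoffs of linear growth whose sum is
Lipschitz. For $\ell_i(x)=\Gamma_i\cdot x$ and $\Gamma:=\sum_i\Gamma_i$, one may take
\[
V(t,x)=\Gamma\cdot x+(T-t)\Hc(\Gamma),\qquad
u^i(t,x)=\Gamma_i\cdot x+\frac{T-t}N\,\Hc(\Gamma).
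\]

\begin{remark}
In \eqref{system}, a Principal who deviates still bears only the share $1/N$ of $G$.
The example in \cite[Section 5]{MR} follows another convention: the shares of the
other Principals stay at their equilibrium values. This replaces $\Pi_i(\beta)$ by
$\Pi_i(\beta)-\frac{N-1}N\big(G(w)-G(z)\big)$. The last display in the proof of Lemma
\ref{lem:static} still applies if $z$ is chosen to maximise
\[
\Psi(w)-(N-1)G(w)=p\cdot B(w)-c(\nu^\star(w))-\frac{NR_A}2\,w\cdot aw.
\]
In the linear-quadratic model this gives $z=(K^2+NR_Aa)^{-1}K^2p$. With this map in
place of $\varphi$, the function $\Hc$ is again a quadratic form, and \eqref{formula}
solves the modified system. For $N=2$ one recovers the total incentive computed in
\cite{MR}. The factor $N$ in front of the risk aversion is familiar from the static
model of Dixit \cite{Dix}.
\end{remark}

\section{Conclusion}

Under Assumptions \ref{a:model} and \ref{a:semi}, the system of Mastrolia and Ren is
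solved by the explicit formula \eqref{formula}. The optimality of the controls rests
on the convexity of the Agent's Hamiltonian, and the existence of $V$ rests on a
comparison with the one-dimensional heat equation. Like \cite[Theorem 4.10]{MR}, the
result concerns existence for the HJB system, and makes no assertion of uniqueness.

\end{document}
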